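# The Price of Deterministic Negatives in Multi-negative Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-negative preference optimization compares a preferred response with a few negatives from a larger pool. MASS-DPO computes these negatives deterministically, within each prompt, from the pool and the preferred response. We ask how much of the pool's Fisher information any such rule can guarantee to keep, even if it may use any consistent loss of the retained margins. We show that this fraction is determined exactly by the best condition number of a sparse symmetric matrix. With $n\ge3$ negatives and a uniform pool of size $N\to\infty$, it tends to $(1-2/n)^2$, attained by pairwise DPO on near-Ramanujan graphs. For a Zipf pool it is $(1+o(1))\,\pi^2\log^2(n-1)/\log^2N$. For every pool, we determine it up to absolute constants from the sorted choice probabilities. Random sampling keeps $n/(n+1)$ in all these cases.

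## 1 Introduction

Direct Preference Optimization (DPO) [1] extends to several rejected responses through the Plackett–Luce (PL) model [2]. Since scoring a whole pool is expensive, MASS-DPO [3] keeps $n$ negatives per prompt, chosen once by a greedy log-determinant criterion. Its aim is to preserve the information in the pool.

This procedure differs from negative sampling in two ways: it looks at the features, and it uses no randomness. Given the same pool and preferred response, it always returns the same negatives. We study the second difference. *How much information can deterministic within-prompt selection keep?*

The answer depends on a reciprocity constraint. If a consistent loss pushes down $j$ when $i$ is preferred, it must push down $i$ when $j$ is preferred. A deterministic rule therefore acts through an undirected graph of degree at most $n$. We optimize over this graph and the loss together. Our contributions are:

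- We give an exact formula for the best worst-case efficiency of deterministic selection. Weighted pairwise losses attain it, while the multi-negative softmax loss is inconsistent or degenerate.
- We find the sharp asymptotics for uniform and Zipf pools.
- We determine the efficiency up to absolute constants for every pool and every $n\ge3$, with a matching construction.

## 2 Related Work

**Negative sampling and comparison design.** Random negatives with a logit correction give consistent estimates [4]. Their efficiency has been studied in case-control analysis [5] and noise-contrastive estimation [6]. Another line of work designs comparisons before the labels are collected [7, 8]. Here the label is drawn from the whole pool first, and the negatives are a function of it.

**Local scoring rules.** The closest work concerns losses that read only a neighborhood of the observed outcome. Dawid, Lauritzen and Parry [9] show that proper homogeneous local scores have symmetric neighborhoods. Lemma 4.2 is an infinitesimal version of their observation. Kanamori and Takenouchi [10] relate consistency to connectivity, including for the pairwise graph loss, and leave the effect of the neighborhoods on efficiency for future work. Koehler, Heckett and Risteski [11] relate the efficiency of score matching and its discrete analogues to functional inequalities. These papers take the neighborhoods as given, whereas we optimize over them.

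**Sparse graphs with good spectra.** Our uniform bound is of Alon–Boppana type and uses the Chebyshev argument behind spectral diameter bounds [12]. Srivastava and Trevisan [13] treat nonnegative weights under average-degree and girth conditions. We need signed weights under a maximum-degree condition. For nonuniform pools, our problem is related to the fastest mixing chain [14], with the graph also free. Our construction uses Hardy's inequality [15] and the vertex-splitting idea for weighted expanders [16].

## 3 Preliminaries

### 3.1 Multi-negative Preference Optimization

A prompt has a pool $[N]$ of $N\ge2$ responses, including the one that will be preferred. As in [3], the policy is log-linear. Up to a common shift, the logits $u_i=\beta\log(\pi_\theta(y_i\mid x)/\pi_{\rm ref}(y_i\mid x))$ then have the form
$$u(\theta)=u^0+\Phi(\theta-\theta_0),\qquad \Phi\in\mathbb R^{N\times d},$$
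where $\theta_0$ is the preprocessing parameter. The preferred response follows the PL law $p_i(\theta)\propto e^{u_i(\theta)}$.

We call $p=p(\theta_0)$ the *profile* of the pool. It is uniform when $\pi_{\theta_0}=\pi_{\rm ref}$. Write $P=\operatorname{diag}(p)$ and $\Gamma=P-pp^\top$, so that $f^\top\Gamma f=\operatorname{Var}_pf$. A prompt has *full rank* if $\mathbf 1$ and the columns of $\Phi$ span $\mathbb R^N$.

### 3.2 Retained Information

Fix a finitely supported distribution of prompts. We evaluate information at $\theta_0$, which gives the selector a perfect pilot estimate. The full-pool Fisher information is $\mathcal I=\mathbb E[\Phi^\top\Gamma\Phi]$.

For a loss $\ell$, put $H=\mathbb E\nabla_\theta^2\ell$ and $V=\mathbb E[\nabla_\theta\ell\,\nabla_\theta\ell^\top]$. Its Godambe information in direction $v$ is
$$J(v)=\sup_w\{2w^\top Hv-w^\top Vw\}.$$
In the nonsingular case, this is the quadratic form of the inverse of the asymptotic covariance $H^{-1}VH^{-1}$. The *efficiency* is the infimum of $J(v)/v^\top\mathcal Iv$ over $v$ with $v^\top\mathcal Iv>0$.

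As a baseline, draw $n$ negatives independently from $p$, allowing repeats, and apply the softmax loss to the logits $u_j-\log p_j$. Both $H$ and $V$ equal the expected empirical covariance of $n+1$ independent feature vectors. This gives the classical efficiency $n/(n+1)$.

## 4 Deterministic Negative Selection

### 4.1 Setting

**Assumption 4.1.** A *rule with budget $n$* maps each prompt $(\Phi,p)$ to sets $S_i\subseteq[N]\setminus\{i\}$ with $|S_i|\le n$, and to $C^2$ losses $\ell_i$ of the margins $(u_j-u_i)_{j\in S_i}$. It uses $\ell_i$ when $i$ is preferred. The rule is *consistent*: on every prompt,
$$\sum_ip_i(\theta)\nabla_\theta\ell_i(u(\theta))=0\quad\text{for all $\theta$ near }\theta_0.\tag{1}$$

Condition (1) asks only that the true parameter be stationary for the population loss. The rule may use the features arbitrarily and has no computational limit.

Let $\mathcal E_n(p)$ be the supremum over rules of their worst efficiency, taken over all dimensions and all distributions of prompts with profile $p$.

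Call $A$ *$n$-sparse* if it is symmetric, $A\mathbf 1=0$, and each row has at most $n$ nonzero off-diagonal entries. With conductances $c_{ij}=-A_{ij}$ of either sign,
$$A[f]:=f^\top Af=\sum_{\{i,j\}}c_{ij}(f_i-f_j)^2.$$

**Lemma 4.2 (Gradient and Curvature).** On a full-rank prompt, $A=\sum_ip_i\nabla_u^2\ell_i(u^0)$ is $n$-sparse, and
$$\nabla_u\ell_i(u^0)=-Ae_i/p_i,\qquad H=\Phi^\top A\Phi,\qquad V=\Phi^\top AP^{-1}A\Phi.\tag{2}$$

**Lemma 4.3 (Softmax Losses).** Suppose that on a full-rank prompt the losses
$$\ell_i=\gamma_i\log\Bigl(1+\sum_{j\in S_i}a_{ij}e^{u_j-u_i}\Bigr),\qquad \gamma_i,a_{ij}>0,$$
satisfy (1). Then any two sets $S_i\cup\{i\}$ are equal or disjoint. If $N>n+1$, the efficiency on this prompt is zero.

The proofs are in Appendix A. Lemma 4.3 covers the MASS-DPO loss, even after adding example weights and logit corrections.

### 4.2 Negative Selection via Sparse Graphs

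Every $n$-sparse matrix arises from a consistent loss.

> **Algorithm 1: Graph-based selection**
>
> **Input:** profile $p$, an $n$-sparse $A$ with $\Gamma\preceq A\preceq\kappa\Gamma$, and the preferred response $i$.
>
> 1. Select $S_i=\{j\ne i:c_{ij}\ne0\}$.
> 2. Return the loss $\displaystyle \ell_i=\frac2{1+\kappa}\sum_{j\in S_i}c_{ij}\Bigl(\frac1{p_i}+\frac1{p_j}\Bigr)\log(1+e^{u_j-u_i})$.

The two contributions of an edge to (1) cancel at every $\theta$, because $p_i(\theta)\sigma(u_j-u_i)=p_j(\theta)\sigma(u_i-u_j)$ for the sigmoid $\sigma$. Differentiation gives (2) for every $\Phi$, with $A$ replaced by $2A/(1+\kappa)$. Nonnegative conductances give a convex loss.

## 5 Theoretical Analysis

Define
$$\kappa_n(p)=\min\{\kappa:\ \Gamma\preceq A\preceq\kappa\Gamma\text{ for some $n$-sparse }A\},$$
with value $\infty$ if no such matrix exists.

**Theorem 5.1 (Exact Efficiency).** For every $p$ and $n$,
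$$\mathcal E_n(p)=\frac{4\kappa_n(p)}{(1+\kappa_n(p))^2},$$
read as zero if $\kappa_n(p)=\infty$. In the finite case, Algorithm 1 attains this value.

The right side is the Kantorovich ratio, familiar from the efficiency of least squares. The optimal rule depends only on $p$, so inspecting the features does not improve the worst case.

**Theorem 5.2 (Uniform Pools).** Fix $n\ge3$ and let $p$ be uniform. As $N\to\infty$ with $nN$ even,
$$\mathcal E_n(p)\to(1-2/n)^2.$$
Unweighted pairwise DPO on near-Ramanujan $n$-regular graphs attains the limit.

For large $n$ the loss is about $4/n$, against about $1/n$ for random sampling.

For general pools, sort $p_1\ge\dots\ge p_N$. Let $F(t)=\sum_{i\le t}p_i$, with $F(t)=1$ for $t\ge N$. For an integer $D\ge2$, define the *rank resistance*
$$R_D(p)=1+\max\ F(t_1)\bigl(1-F(Dt_L)\bigr)\sum_{s=1}^L\frac1{F(Dt_s)-F(t_s)}.\tag{3}$$
The maximum is over $L\ge1$ and positive integers with $t_{s+1}\ge Dt_s$ and $t_L<N$. We call such sequences *admissible*.

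**Theorem 5.3 (Every Pool).** There are absolute constants $c,C>0$ such that, for every $p$ and every $n\ge3$,
$$\frac c{R_n(p)}\le\mathcal E_n(p)\le\frac C{R_n(p)}.$$

The top $t$ responses can be compared with only $nt$ others. Each window of ranks $(t,nt]$ is therefore a bottleneck, and the resistances of disjoint windows add.

**Theorem 5.4 (Zipf Pools).** Fix $n\ge3$ and let $p_i\propto1/i$. As $N\to\infty$,
$$\mathcal E_n(p)=(1+o(1))\,\frac{\pi^2\log^2(n-1)}{\log^2N}.$$

The four theorems are proved in Appendices A–D. The constructions for Theorems 5.2–5.4 have nonnegative conductances.

**Remark 5.5 (Fixed shortlists).** The upper bounds also hold when negatives are sampled from a deterministic shortlist $S_i$ of size $n$, with a loss that is consistent on average. Averaging the loss over this sampling preserves $H$, can only decrease $V$, and gives a rule satisfying Assumption 4.1.

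## 6 Examples

### 6.1 What can three negatives keep from twenty candidates?

These are the sizes used in most experiments of [3]. For a uniform profile, place the responses on the vertices of a dodecahedron. Its nonzero Laplacian eigenvalues range from $3-\sqrt5$ to $3+\sqrt5$, so Algorithm 1 has efficiency at least $4/9$. As the pool grows, the best deterministic guarantee tends to $1/9$. Random sampling keeps $3/4$.

### 6.2 Which popularity laws are hard?

Let $p_i\propto i^{-\alpha}$ with $\alpha\ge0$. For $\alpha\ne1$, a window $(t,3t]$ inside the pool has unnormalized mass of order $t^{1-\alpha}$, so the sum in (3) with $D=3$ is dominated by an end term. For $\alpha<1$ this term is cancelled by $F(t_1)$, and for $\alpha>1$ by $1-F(3t_L)$. Thus three negatives keep a fraction $c_\alpha>0$ for all $N$.

For $\alpha=1$ and $3\le n\le N$, each window $(t,nt]$ inside the pool has mass of order $1/\log_nN$. At most $\log_nN$ disjoint windows fit. Taking the powers of $n$ in $[N^{1/3},N^{2/3}]$ gives the matching lower bound on $R_n$ when $\log_nN$ is large, and $R_n\ge1$ suffices otherwise. Hence
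$$\mathcal E_n(p)\asymp(\log n/\log N)^2.$$
At Zipf's exponent, and at no other, constant efficiency requires $N^{\Omega(1)}$ deterministic negatives.

### 6.3 How low can the efficiency be?

Since $p$ is sorted, $F(nt)-F(t)\ge(n-1)t\,(1-F(nt))/N$. It follows that $R_n\le1+2N/(n-1)$. If one response has probability $1/2$ and the others are equally likely, the window $(1,n]$ attains this order. For $3\le n\le N$, the worst profile therefore has efficiency $\Theta(n/N)$.

## 7 Conclusion

Deterministic selection has a statistical cost that no within-prompt criterion or consistent loss can remove in the worst case. On large uniform pools, it needs about four times as many negatives as random sampling to approach full efficiency. On Zipf pools, the ratio is unbounded.

These results concern asymptotic variance under the full-pool PL model. The hard instances use dimension $N-1$. They do not rule out gains from low-dimensional features or from coordinating selection across prompts.

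## A Exact Efficiency

**Proof of Lemma 4.2.** The vector $\sum_ip_i(u)\nabla_u\ell_i(u)$ is orthogonal to $\mathbf 1$ and invariant under common shifts of $u$. By (1) and full rank, it vanishes for all $u$ near $u^0$. Differentiate in $u_j$, using $\partial_jp_i=p_i(\delta_{ij}-p_j)$, to get
$$Ae_j+p_j\nabla_u\ell_j(u^0)=0.$$
Thus column $j$ of $A$ sums to zero and is supported on $S_j\cup\{j\}$. As an average of Hessians, $A$ is symmetric. The chain rule gives (2). ∎

**Proof of Lemma 4.3.** Put $z_i=e^{u_i}$ and $L_i(z)=z_i+\sum_{j\in S_i}a_{ij}z_j$. As above, (1) gives
$$\sum_i\gamma_iz_i\,\frac{\nabla L_i}{L_i(z)}=(\gamma_1,\dots,\gamma_N)^\top$$
on an open set, and hence as an identity of rational functions.

Group the indices whose linear forms are proportional. For a group $G$ with representative $L$, the pole along $L=0$ must cancel within the group. So $L$ divides $\sum_{i\in G}\gamma_iz_i$, and its support is exactly $G$. Therefore $S_i\cup\{i\}=G$ for all $i\in G$.

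If $N>n+1$, then $\mathbf 1_G$ is nonconstant and $A\mathbf 1_G=0$. The corresponding parameter direction has $J=0$ and positive Fisher information. ∎

**Proof of Theorem 5.1.** Write $\kappa=\kappa_n(p)$ and $\eta=4\kappa/(1+\kappa)^2$.

*Attainment.* Suppose $\kappa<\infty$ and take an optimal $A$, which exists by compactness. The matrix $B=P^{-1/2}AP^{-1/2}$ kills $\sqrt p$ and has its other eigenvalues in $[1,\kappa]$. Since $t^2\le(1+\kappa)t-\kappa$ on this interval,
$$AP^{-1}A\preceq(1+\kappa)A-\kappa\Gamma.$$
For $A'=2A/(1+\kappa)$, this says $2A'-A'P^{-1}A'\succeq\eta\Gamma$. Averaging over prompts gives $2H-V\succeq\eta\mathcal I$. Take $w=v$ in the definition of $J$.

*Upper bound.* Fix a rule and identify the parameter space with $\mathbf 1^\perp\subset\mathbb R^N$. The first prompt has $\Phi_1v=v$. Let $A$ be its matrix from Lemma 4.2.

If $A$ is singular on $\mathbf 1^\perp$, this prompt alone has efficiency zero. Otherwise $V_1\succ0$, and we claim that some $v\ne0$ satisfies
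$$\frac{(v^\top H_1v)^2}{(v^\top V_1v)(v^\top\mathcal I_1v)}\le\eta.\tag{4}$$
If $A$ is indefinite, choose $v$ with $A[v]=0$. If it is definite, let $0<a\le b$ be the extreme eigenvalues of $\pm P^{-1/2}AP^{-1/2}$ on $\sqrt p^{\,\perp}$. Then $b/a\ge\kappa$. When $a=b$, both sides of (4) equal one. When $a<b$, take unit eigenvectors $z_a,z_b$ and let $v$ equal $P^{-1/2}(\sqrt b\,z_a+\sqrt a\,z_b)$ up to a constant shift. The left side of (4) is then $4ab/(a+b)^2\le\eta$.

The second prompt measures every direction except $v$. Let $\Phi_2$ be the orthogonal projection onto $\{\mathbf 1,v\}^\perp$, so that $H_2v=V_2v=\mathcal I_2v=0$. Differentiating (1) gives
$$H_2=-\mathbb E[\nabla_\theta\ell_Y\,(\nabla_\theta\log p_Y)^\top],$$
where $Y$ is the preferred response. If $V_2w=0$ for some nonzero $w\perp v$, then $H_2w=0$, and the second prompt alone has efficiency zero. We may therefore assume $\ker V_2=\mathbb Rv$.

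Mix the two prompts with probabilities $\varepsilon$ and $1-\varepsilon$. Then
$$\frac{J(v)}{v^\top\mathcal Iv}=\frac1{v^\top\mathcal I_1v}\sup_w\Bigl\{2w^\top H_1v-w^\top V_1w-\frac{1-\varepsilon}\varepsilon w^\top V_2w\Bigr\}.$$
As $\varepsilon\to0$, the maximizers stay bounded and their limit points lie in $\mathbb Rv$. The ratio therefore tends to the left side of (4). ∎

## B Uniform Pools

We use Friedman's theorem [17]. For fixed $n\ge3$ and $\varepsilon>0$, and all large $N$ with $nN$ even, there is an $n$-regular graph on $N$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{n-1}+\varepsilon$.

**Proof of Theorem 5.2.** The nonzero Laplacian eigenvalues of these graphs lie within $2\sqrt{n-1}+\varepsilon$ of $n$. By Theorem 5.1,
$$\liminf\mathcal E_n\ge1-\frac{4(n-1)}{n^2}=(1-2/n)^2.$$

For the converse, let $A$ be $n$-sparse with $\Gamma\preceq A\preceq\kappa\Gamma$ and $\kappa>1$. Define $\xi>0$ by $\cosh\xi=(\kappa+1)/(\kappa-1)$, so that $4\kappa/(1+\kappa)^2=\tanh^2\xi$. Using the Chebyshev polynomial $T_k$, set
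$$q(t)=\frac{T_k\bigl((\kappa+1-2t)/(\kappa-1)\bigr)}{\cosh k\xi}.$$
Then $q(0)=1$, and $|q|\le1/\cosh k\xi$ on $[1,\kappa]$.

Put $b=n-1$. The vector $q(NA)e_1$ has sum one and is supported in a graph ball of radius $k$, which has at most $3b^k$ vertices. Hence
$$\frac1{3b^k}\le\|q(NA)e_1\|^2\le\frac1N+\frac1{\cosh^2k\xi}.$$
If $N\ge6b^k$, this gives $e^{2k\xi}\le24b^k$. Letting $N$ and then $k$ tend to infinity yields
$$\limsup\mathcal E_n\le\tanh^2\bigl(\tfrac12\log b\bigr)=(1-2/n)^2.\qquad∎$$

Taking degree four, and complete graphs for small sizes, also gives an absolute integer $\Delta$ with the following property. On every finite vertex set there is an *expander* of degree at most $\Delta$ satisfying
$$\sum_v(g_v-\bar g)^2\le\Delta\sum_{\{v,v'\}\text{ edge}}(g_v-g_{v'})^2,\tag{5}$$
where $\bar g$ is the average of $g$.

## C General Pools

In this appendix, $C$ denotes an absolute constant that may change between uses. Intervals are sets of integers, truncated to the available indices.

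### C.1 Upper Bound

**Lemma C.1.** $R_D$ is nonincreasing in $D$, and $R_D\le10R_{2D}$.

*Proof.* Decreasing $D$ preserves admissibility and can only increase the expression in (3).

For the second claim, put $m(t)=F(Dt)-F(t)$. Since $p$ is sorted,
$$F(2Dt)-F(t)\le\frac{2D-1}{D-1}m(t)\le3m(t).$$
Take an admissible sequence for $D$. Its terms with $s<L$ of either parity are admissible for $2D$ and satisfy $2Dt_s\le Dt_L$. Each parity therefore contributes at most $3R_{2D}$ to (3). The last term contributes at most
$$F(t_L)\,\frac{1-F(2Dt_L)+2m(t_L)}{m(t_L)}\le3(R_{2D}-1)+2.$$
Adding these bounds proves the claim. ∎

Let $A$ be $n$-sparse with $\Gamma\preceq A\preceq\kappa\Gamma$. Write $\partial T$ for the outer neighbors of a set $T$. No edge crosses both the cut at $T$ and the cut at $T\cup\partial T$. Thus $A[\mathbf 1_T]=-\mathbf 1_T^\top A\mathbf 1_{\partial T}$, and Cauchy–Schwarz gives
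$$A[\mathbf 1_T]\le A[\mathbf 1_{\partial T}]\le\kappa\,p(\partial T).\tag{6}$$

Take $D=2n+2$ and an admissible sequence, and put $m_s=F(Dt_s)-F(t_s)$. Define
$$T_1=[t_1],\qquad T_{s+1}=T_s\cup\partial T_s\cup[t_{s+1}].$$
By induction, $|T_s|\le2t_s$ and $|T_s\cup\partial T_s|\le Dt_s$. Since $T_s\supseteq[t_s]$, we get $p(\partial T_s)\le m_s$.

Let $f=\sum_s\mathbf 1_{T_s}/m_s$ and $W=\sum_s1/m_s$. No edge crosses two of these cuts, so (6) gives $A[f]\le\kappa W$. Also, $f=W$ on $T_1$ and $f=0$ outside $T_L$, so
$$\operatorname{Var}_pf\ge F(t_1)(1-F(Dt_L))W^2.$$
It follows that $1+\kappa\ge R_{2n+2}\ge R_n/100$. By Theorem 5.1, $\mathcal E_n\le400/R_n$.

### C.2 Covering by Rank Intervals

For weights $w$ and a set $U$, write $\operatorname{Var}_{w,U}f=\min_c\sum_{i\in U}w_i(f_i-c)^2$.

**Lemma C.2.** For each $D\ge2$, there is a family $\mathcal U$ of intervals $[t,Dt]$, with at most two left endpoints in each block $[D^a,D^{a+1})$, such that for all $f$,
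$$\operatorname{Var}_pf\le CR_D\sum_{U\in\mathcal U}\operatorname{Var}_{p,U}f.$$

*Proof.* Let $G_a=[D^a,D^{a+1})$ be the nonempty blocks, with masses $M_a$. Include $[D^a,D^{a+1}]$ in $\mathcal U$. For each block except the last, put $z=D^{a+1}$ and
$$c_a=\max_{t\in G_a}\min\{p([t,z)),\,p([z,Dt])\}.$$
Include an interval $U_a=[t,Dt]$ attaining this maximum.

Let $g_a$ be the weighted mean of $f$ on $G_a$. The interval $U_a$ meets each of $G_a$ and $G_{a+1}$ in mass at least $c_a$. Comparing both block means with the mean on $U_a$ gives
$$c_a(g_a-g_{a+1})^2\le4\bigl(\operatorname{Var}_{p,G_a}f+\operatorname{Var}_{p,U_a}f+\operatorname{Var}_{p,G_{a+1}}f\bigr).\tag{7}$$

The discrete Hardy inequality [15] states that, for positive weights and $y_0=0$,
$$\sum_{k\ge1}\mu_ky_k^2\le4\max_k\Bigl(\sum_{j\ge k}\mu_j\sum_{j=1}^k\nu_j^{-1}\Bigr)\sum_{k\ge1}\nu_k(y_k-y_{k-1})^2.$$
Apply it on both sides of a median block $a^*$ to get
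$$\sum_aM_a(g_a-g_{a^*})^2\le8X\sum_ac_a(g_a-g_{a+1})^2,\qquad X=\max_{a\le a'}M_{\le a}M_{>a'}\sum_{j=a}^{a'}\frac1{c_j}.$$
By (7) and the decomposition of variance over blocks, it remains to prove $X\le8R_D$.

Let $t_j$ be the smallest $t\in G_j$ with $p((t,z))\le c_j$, where $z=D^{j+1}$. We claim that
$$m_j:=F(Dt_j)-F(t_j)\le2c_j.$$
If $p([t_j,z))>c_j$, the definition of $c_j$ gives $p([z,Dt_j])\le c_j$, which proves the claim. Otherwise minimality forces $t_j=D^j$, and then $m_j\le p(G_j)\le c_j$ because $p$ is sorted.

Now consider $M_{\le a}M_{>a'}\sum_{j=a}^{a'}1/m_j$. The $t_j$ with $a<j<a'$ of either parity form an admissible sequence. They satisfy $F(t_j)\ge M_{\le a}$ and $1-F(Dt_j)\ge M_{>a'}$, so each parity contributes at most $R_D$. Each end term also contributes at most $R_D$, since
$$M_{\le a}M_{>a'}\le F(Dt_j)(1-F(t_j))=F(t_j)(1-F(Dt_j))+m_j.$$
The total is at most $4R_D$, and hence $X\le8R_D$. ∎

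### C.3 Construction

A *network* is a graph with nonnegative conductances and energy $Q(f)=\sum c_{ij}(f_i-f_j)^2$. The *load* at $i$ is $\sum_jc_{ij}$. If all loads are at most $\rho p_i$, then $Q\le2\rho\operatorname{Var}_p$.

**Lemma C.3.** Let $w$ be a finite, positive, nonincreasing sequence, let $t$ be one of its indices, and let $D\ge2$. There is a network on $[t/2,Dt]$ with degrees at most $CD$, loads at most $Cw_i$, and $Q\ge\operatorname{Var}_{w,[t,Dt]}$.

*Proof.* On $U=[t/2,Dt]$, cap the weights by setting $\tilde w_i=\min(w_i,w_t)$. Their sum is at least $tw_t/2$, so
$$\tau:=\frac{\tilde w(U)}{2|U|}\ge\frac{w_t}{4D}.$$
Give vertex $i$ exactly $\lfloor\tilde w_i/\tau\rfloor\le4D$ tokens. There are at least $|U|$ tokens in all. Put an expander on the tokens, with conductance $\tau$ on each edge. Join each vertex $i$ without a token to a distinct token, with conductance $\tilde w_i$. Identify tokens with their owners, delete loops and merge parallel edges. The degree and load bounds follow.

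Let $\bar f$ be the mean of $f$ over the tokens. An owner's capped weight is at most $2\tau$ times its number of tokens. A vertex $i$ attached to token $v$ satisfies
$$\tilde w_i(f_i-\bar f)^2\le2\tilde w_i(f_i-f_v)^2+2\tau(f_v-\bar f)^2.$$
By (5), $\sum_U\tilde w_i(f_i-\bar f)^2\le CQ(f)$. Since $\tilde w=w$ on $[t,Dt]$, rescaling the conductances finishes the proof. ∎

**Large budgets.** Add the networks of Lemma C.3 over the intervals of Lemma C.2. Rank $i$ participates only when $i/D\le t\le2i$, and hence in at most six networks. The sum has degrees at most $C_0D$ for an absolute integer $C_0$, loads at most $Cp_i$, and $\operatorname{Var}_p\le CR_DQ$.

For $n\ge2C_0$, take $D=\lfloor n/C_0\rfloor$. Lemma C.1 gives $\kappa_n\le CR_D\le CR_n$.

**Small budgets.** For $3\le n<2C_0$, Lemma C.1 shows that it suffices to prove $\kappa_3\le CR_2$. Start with the path on $[N]$ whose edge $\{l,l+1\}$ has conductance $p_{l+1}$. For $h\le i$,
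$$p_i(f_i-f_h)^2\le(i-h)\sum_{l=h}^{i-1}p_{l+1}(f_{l+1}-f_l)^2.\tag{8}$$

For an integer $K$ chosen below, form cells $[jK,(j+1)K)$ for $1\le j\le N/K$. Their masses $w_j\le Kp_{jK}$ are nonincreasing. Put $g_j=f_{jK}$.

Take the intervals of Lemma C.2 with $D=2$. An interval $[t,2t]$ with $t\ge K$ is covered by the cells with indices in $[t',4t']$, where $t'=\lfloor t/K\rfloor$. Apply Lemma C.3 to $w$ on each such interval, and let $Q'$ be the sum of the networks. Since $t/(2K)\le t'\le t/K$, their overlap is bounded independently of $K$. Thus $Q'$ has loads at most $Cw_j$ and degrees at most an absolute integer $C_1$. Set $K=C_1$.

Move the edge ends at cell $j$ to distinct ranks in $(jK-K,jK]$, and add the path. The resulting network $Q$ has degree at most three and loads at most $Cp_i$. Applying (8) to each moved edge end gives $Q'(g)\le CQ(f)$. Moreover,
$$\operatorname{Var}_{p,[t,2t]}f\le2\operatorname{Var}_{w,[t',4t']}g+2\sum_{i\in[t,2t]}p_i(f_i-g_{\lfloor i/K\rfloor})^2.$$
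By (8) and bounded overlap, these bounds sum to at most $CQ(f)$. The boundedly many intervals with $t<K$ lie in $[1,2K]$ and are controlled directly by (8). Lemma C.2 now gives $\operatorname{Var}_p\le CR_2Q$.

In both cases $\mathcal E_n\ge1/\kappa_n\ge c/R_n$. This completes the proof of Theorem 5.3. ∎

## D Zipf Pools

Put $b=n-1$. By Theorem 5.1, it suffices to prove
$$\kappa_n(p)=(4/\pi^2+o(1))\log_b^2N.$$
Implicit constants in this appendix may depend on fixed parameters, but not on $N$.

### D.1 Lower Bound on the Condition Number

Let $A$ be $n$-sparse with $\Gamma\preceq A\preceq\kappa\Gamma$. Fix a real $a>b$ and put $\Lambda=\log_aN$. Using distance in the graph of $A$, define
$$h(i)=\min_j\{\lceil\log_aj\rceil+\operatorname{dist}(i,j)\}.$$
This integer-valued function changes by at most one along an edge. The set $\{h\le k\}$ contains every rank up to $a^k$, and its size is at most
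$$\sum_{l=0}^k3a^lb^{k-l}=O(a^k).$$
Hence $p(h\le k)=k/\Lambda+O(1/\Lambda)$ for $0\le k\le\lceil\Lambda\rceil$. The law of $h/\Lambda$ therefore tends to the uniform law on $[0,1]$, uniformly over $A$.

Set $f=\cos(\pi h/\Lambda)$ and $g=(-1)^h\sin(\pi h/\Lambda)$. On every edge,
$$(f_i-f_j)^2=\tan^2\Bigl(\frac\pi{2\Lambda}\Bigr)(g_i-g_j)^2.$$
Whatever the signs of the conductances, it follows that
$$\operatorname{Var}_pf\le A[f]=\tan^2\Bigl(\frac\pi{2\Lambda}\Bigr)A[g]\le\kappa\tan^2\Bigl(\frac\pi{2\Lambda}\Bigr)\mathbb E_pg^2.$$
Both $\operatorname{Var}_pf$ and $\mathbb E_pg^2$ tend to $1/2$. Thus $\kappa\ge(4/\pi^2-o(1))\Lambda^2$. Finally let $a\downarrow b$.

### D.2 Matching Construction

We use the unnormalized weights $1/i$. Form the tree on $[N]$ in which the children of $i$ are $b(i-1)+2,\dots,bi+1$. Give each edge from $i$ to a child conductance $1/(2(bi+1))$. Let $M=\log_bN+O(1)$ be the depth of the last complete level.

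Fix $r$ with $b^r\ge\Delta$, and take an expander on the vertices at depth $M-r$. Each such vertex has at least $\Delta$ leaf descendants. Move its expander edge ends to distinct leaves below it, and give these edges conductance $1/(2N)$.

The resulting network has degree at most $n$ and load at most $1/i$ at vertex $i$. Writing $Q=Q(f)$, we have
$$Q\le2\min_c\sum_i(f_i-c)^2/i.\tag{9}$$

**Reduction to paths.** Put $x_i=i-1+1/(b-1)$ and $\omega_i=\log(x_{i+1}/x_i)$. Then $i\omega_i\to1$. Since $x_{b(i-1)+2}=bx_i$, the weights $\omega$ of a complete set of children sum to that of their parent. There is therefore a measure on paths from the root to depth $M$ under which the paths through $i$ have mass $\omega_i$.

Let $X_k$ be the value of $f$ at depth $k$, viewed in $L^2$ of this measure. Given $\varepsilon>0$, choose a fixed depth $k_0$ from which on $1/i\le(1+\varepsilon)\omega_i$ and $\omega_i$ is at most $2(1+\varepsilon)$ times the conductance above $i$. Then
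$$\sum_{k=k_0+1}^M\|X_k-X_{k-1}\|^2\le2(1+\varepsilon)Q.\tag{10}$$

Write $X_k=a_k+Z_k$, where $a_k$ is constant and $Z_k$ is orthogonal to constants. We claim that
$$\|Z_{k_0}\|^2+\|Z_M\|^2=O(Q).\tag{11}$$
At depth $k_0$, compare each value with the root. At depth $M$, compare each value with its ancestor at depth $M-r$ and apply (5). Each expander edge corresponds to a network path of length at most $2r+3$, and each network edge is used $O(1)$ times. All weights and conductances at these depths have order $1/N$. This proves (11).

**The sharp constant.** For a Hilbert-valued sequence $y_0,\dots,y_m$ with mean zero, or with $y_0=y_m=0$, the spectrum of the path gives
$$\sum_k\|y_k\|^2\le\frac1{4\sin^2(\pi/(2m+2))}\sum_k\|y_k-y_{k-1}\|^2.$$
Let $c$ be the mean of $a_{k_0},\dots,a_M$. Apply this inequality to $a_k-c$, and to $Z_k$ minus the linear interpolation of its endpoint values. Subtracting the interpolation does not increase the sum of squared increments. By (11), the interpolation has total squared norm $O(MQ)$. With (10) and the triangle inequality, we obtain
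$$\sum_{k=k_0}^M\|X_k-c\|^2\le(1+\varepsilon+o(1))\frac{2M^2}{\pi^2}Q.$$

The vertices at depths below $k_0$ or equal to $M+1$ contribute
$$O\bigl(\|X_{k_0}-c\|^2+\|X_M-c\|^2+Q\bigr)$$
to $\sum_i(f_i-c)^2/i$. This is $O(MQ)$ by (10), (11) and Cauchy–Schwarz. Therefore
$$\sum_i\frac{(f_i-c)^2}i\le\bigl((1+\varepsilon)^2+o(1)\bigr)\frac{2M^2}{\pi^2}Q.$$
Combining this with (9) and letting $\varepsilon\to0$ gives $\kappa_n(p)\le(4/\pi^2+o(1))\log_b^2N$. This completes the proof of Theorem 5.4. ∎
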